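# A solvable class of the symmetric traveling salesman problem that needs no node numbering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We define the exchange width of a symmetric cost matrix. It measures how often 2-exchanges fail across the cuts of a best recursive partition of the nodes. For every fixed $t$, we give a polynomial time algorithm that reads only the matrix and either returns an optimal traveling salesman tour or correctly reports that the exchange width exceeds $t$. Ties among the costs are unrestricted. Our bound on the degree of the polynomial is doubly exponential in $t$.

Matrices of bounded exchange width include several pyramidally solvable classes, distance matrices of points on boundedly many parallel lines, and distance matrices of terminals in an unknown network of bounded treewidth. In each case the nodes may be numbered arbitrarily, and a bounded number of unidentified nodes may have arbitrary symmetric costs.

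*MSC:* 90C27

*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Width parameter; Polynomial time algorithm

## 1. Introduction

An instance of the symmetric traveling salesman problem (TSP) consists of a node set $N=\{1,\dots,n\}$, $n\ge 3$, and a symmetric cost matrix $C$. The task is to find a tour through $N$ of least total cost.

The problem is NP-hard, but many conditions on $C$ make it polynomially solvable; see [4,10] for surveys and classifications. The best known conditions guarantee an optimal tour that is *pyramidal*: it climbs from node 1 to node $n$ and then descends. Examples are those of Supnick [23], Demidenko (see [4]), van der Veen [24], Baki and Kabadi [2], and Baki [1]. Baki observes that the known conditions are hereditary, and asks which matrices have a hereditary property that forces a pyramidal optimum.

Such conditions refer to a numbering of the nodes. When the numbering is not supplied, the usual remedy is a separate recognition algorithm for each class. These exist for permuted Supnick matrices [11], Kalmanson matrices [12] and, after some forty years, Demidenko matrices [6]. They test an exact system of inequalities, so one irregular node can cause an easy instance to be rejected. Dynamic programming on a network of bounded width [8] has a similar limitation: it needs the network as well as the distances between the nodes to be visited.

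We study a hereditary property that does not refer to a numbering. A pyramidal tour leaves each set $\{1,\dots,p\}$, $p<n$, just once, and a standard way to obtain such a tour is to remove surplus crossings by exchanging arcs. We allow these exchanges to fail, provided that no $t+1$ disjoint arcs across a cut fail pairwise. We also allow the cuts to come from any recursive partition of $N$. The least possible $t$ is the *exchange width* of $C$.

Our main result, Theorem 2, is that **for each fixed $t$, the symmetric TSP on matrices of exchange width at most $t$ can be solved in polynomial time from the matrix alone**. The hypothesis need not be checked in advance, because every tour that the algorithm returns is optimal.

One consequence concerns terminals in a network of bounded treewidth. The TSP on such terminals is polynomially solvable even when the network and its other vertices are unknown. Another concerns Supnick matrices that have been altered arbitrarily in a band of fixed width, given a fixed number of arbitrary nodes, and then permuted, with symmetry preserved. We know of no earlier polynomial algorithm for either case.

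The result is restricted to symmetric matrices, and its running time is of theoretical interest only. It does not answer the characterization question of [1]. We also do not claim that all Demidenko matrices, or all matrices of [1], have bounded exchange width.

The difficulty lies in ties. Without ties, only polynomially many cuts have small width, and they can be listed in the manner of Bandelt and Dress [3]. With ties, which are common in network distances, there can be exponentially many. Our main step, Lemma 3, shows that bounded exchange width forces an elimination ordering of the *arcs*, which can be found without knowing any cut. This ordering reduces the search for cuts to reachability in directed graphs.

Several other ingredients are borrowed. Orderings of this kind are studied for general graphs in [25], and Lemma 4 uses the container idea of Kleitman and Winston [17]. The recursive splitting follows the Robertson–Seymour scheme as used by Oum and Seymour [20]. Their theorem requires a submodular cut function, and our Lemma 1 takes the place of submodularity. The closest graph result that we know is the approximation of the tree-independence number in [9]. The exchange argument and dynamic program of Theorem 1 are standard; compare [7,8].

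Section 2 contains the definitions. Section 3 proves the main result. Section 4 gives examples and compares the class with known ones.

## 2. Notation and definitions

All matrices are symmetric. An *arc* is an ordered pair $(a,b)$ of distinct nodes, with *tail* $a$ and *head* $b$. It *leaves* a set $X\subseteq N$ if $a\in X$ and $b\notin X$, *enters* $X$ if it leaves $N\setminus X$, and lies *inside* $X$ if $a,b\in X$. Running times count additions and comparisons of costs.

**Definition 1.** Arcs $(a,b)$ and $(a',b')$ are *locked* if their four ends are distinct and
$$C(a,b)+C(a',b')<C(a,a')+C(b,b').$$
A *bundle* is a set of pairwise locked arcs. The *width* $w(X)$ of a set $X\subseteq N$ is the largest size of a bundle all of whose arcs leave $X$.

Thus two disjoint arcs of a tour are locked exactly when the 2-exchange on them increases the cost. A single arc is a bundle, and no arc is locked with itself.

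Reversing every arc of a bundle gives a bundle. Hence $w(X)=w(N\setminus X)$, and every bundle has at most $w(X)$ arcs leaving $X$ and at most $w(X)$ arcs entering $X$. Each node belongs to at most one arc of a bundle. Hence $w(\{v\})=1$ and
$$w(X\setminus\{v\})\le w(X)+1. \tag{1}$$

**Definition 2.** A *decomposition* $\mathcal T$ is the family of all sets obtained by starting from $N$ and repeatedly splitting each set with more than one node into two nonempty parts, its *children*. The *width* of $\mathcal T$ is $\max_{X\in\mathcal T}w(X)$. The *exchange width* $\operatorname{xw}(C)$ is the least width of a decomposition.

Any two members of a decomposition are nested or disjoint. The *chain decomposition* consists of the singletons and the sets $\{1,\dots,p\}$.

We shall twice use the following observation.

(∗) If $Y$ has children of width at most $t$, then every bundle has at most $4t$ arcs that have an end in $Y$ but lie inside neither child.

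Indeed, each such arc leaves or enters one of the two children.

We also use Ramsey's theorem in the following form [14]: if the pairs from a set of $4^s$ elements are colored with two colors, then some $s+1$ elements have all their pairs of one color.

## 3. A new solvable class of the TSP

**Theorem 1.** *For every decomposition $\mathcal T$, some optimal tour has at most $w(X)$ arcs leaving $X$, simultaneously for all $X\in\mathcal T$. If a decomposition of width at most $s$ is given, an optimal tour can be found in $n^{O(s)}$ time.*

**Proof.** For a tour $\tau$, let $d_\tau(Y)$ be the number of its arcs with exactly one end in $Y$. Choose an optimal tour $\tau$ that minimizes $\sum_{Y\in\mathcal T}d_\tau(Y)$.

Suppose that two arcs $(a,b)$ and $(a',b')$ of $\tau$ leave some $X\in\mathcal T$ and are not locked. Their four ends are distinct. Replace them by $(a,a')$ and $(b,b')$, and reverse the subpath from $b$ to $a'$. The result is a tour of no greater cost, and $d_\tau(X)$ falls by two.

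No other $d_\tau(Y)$ increases. If $Y\subseteq X$, then $b$ and $b'$ are on the same side of $Y$. If $Y\supseteq X$ or $Y\cap X=\emptyset$, then $a$ and $a'$ are on the same side of $Y$. In either case at most one new arc crosses $Y$, and if one does, then so does an old arc. This contradicts the choice of $\tau$. The arcs of $\tau$ leaving $X$ therefore form a bundle.

For $X\ne N$ in $\mathcal T$, it follows that $\tau$ induces a partition of $X$ into at most $s$ paths, where a single node counts as a path. We keep a table for $X$, indexed by the $n^{O(s)}$ possible lists of end pairs of such paths. The table of a singleton has one entry, of cost zero.

To fill the table of $X$, take one entry for each child and add at most $2s$ edges between path ends in different children, in all possible ways. Accept the result if it consists of at most $s$ paths or, when $X=N$, if it is a tour. This depends only on the end pairs and the added edges. Keep a cheapest result for each list of end pairs.

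By induction, the entry for the list induced by $\tau$ costs no more than the part of $\tau$ inside $X$. The cheapest tour obtained for $N$ is therefore optimal. There are $2n-1$ tables, and each takes $n^{O(s)}$ time. $\square$

If the chain decomposition has width 1, the tour in Theorem 1 is pyramidal. Indeed, a node $p<n$ with two smaller neighbors would give $d_\tau(\{1,\dots,p-1\})=d_\tau(\{1,\dots,p\})+2\ge4$.

We now turn to finding a decomposition when only $C$ is known. Fix $t\ge1$ and put
$$r=4^t,\quad q=3r^3,\quad L=4r^3,\quad h=tL,\quad p=h+2\cdot4^h,\quad W=3(p+t).$$
These numbers depend only on $t$, and $4t\le r$.

The first lemma says that bundles on opposite sides of a cut of small width are almost completely locked with each other.

**Lemma 1.** *Let $w(X)\le s$. Let $F$ be a bundle inside $X$, and let $G$ be a bundle inside $N\setminus X$.*

(i) *There do not exist $4^s$ distinct arcs $e_i\in F$ and $4^s$ distinct arcs $g_i\in G$ such that, for every $i$, the arc $e_i$ is not locked with $g_i$.*

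(ii) *One can delete fewer than $4^s$ arcs from each of $F$ and $G$ so that the remaining arcs together form a bundle.*

**Proof.** Suppose that arcs $e_i=(a_i,b_i)$ and $g_i=(c_i,d_i)$ as in (i) exist. Since $e_i$ and $g_i$ have no common end,
$$C(a_i,c_i)+C(b_i,d_i)\le C(a_i,b_i)+C(c_i,d_i).$$
Add these inequalities for two indices $i\ne j$. As $F$ and $G$ are bundles, we obtain
$$
\begin{aligned}
&[C(a_i,c_i)+C(a_j,c_j)]+[C(b_i,d_i)+C(b_j,d_j)]\\
&\qquad\le [C(a_i,b_i)+C(a_j,b_j)]+[C(c_i,d_i)+C(c_j,d_j)]\\
&\qquad<[C(a_i,a_j)+C(c_i,c_j)]+[C(b_i,b_j)+C(d_i,d_j)].
\end{aligned}
$$
Hence $(a_i,c_i)$ is locked with $(a_j,c_j)$, or $(b_i,d_i)$ is locked with $(b_j,d_j)$. Color $\{i,j\}$ by an alternative that holds. Ramsey's theorem gives a bundle of $s+1$ arcs, either all of the form $(a_i,c_i)$ or all of the form $(b_i,d_i)$. These arcs leave $X$, contrary to $w(X)\le s$. This proves (i).

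For (ii), take a maximal matching in the bipartite graph that joins $e\in F$ to $g\in G$ when they are not locked. By (i), it has fewer than $4^s$ pairs. Delete the matched arcs. $\square$

**Lemma 2.** *Suppose that $\operatorname{xw}(C)\le t$. If $G_1,\dots,G_r$ are bundles, each with at least $q$ arcs, then there are pairwise locked arcs $g_1\in G_1,\dots,g_r\in G_r$.*

**Proof.** Let $\mathcal T$ have width at most $t$. We prove by induction on $m\le r$ that the conclusion holds for $m$ bundles with at least $3mr^2$ arcs each. The case $m=1$ is trivial.

Let $m>1$. Choose an inclusion-minimal $Y\in\mathcal T$ such that at least $r^2$ arcs of one of the bundles lie inside $Y$. We may assume that this bundle is $G_m$. Let $F$ be the set of its arcs inside $Y$.

The set $Y$ has two children, and fewer than $r^2$ arcs of any $G_i$ lie inside either child. By (∗), fewer than $2r^2+4t$ arcs of $G_i$ have an end in $Y$. Delete these arcs from $G_i$ for every $i<m$.

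Now apply Lemma 1(ii) to $F$ and each of $G_1,\dots,G_{m-1}$. In total, fewer than $r^2$ arcs are deleted from $F$, so some $g_m\in F$ survives. It is locked with every surviving arc of $G_1,\dots,G_{m-1}$. Each of these bundles has lost at most $2r^2+4t+r\le3r^2$ arcs. The induction hypothesis supplies $g_1,\dots,g_{m-1}$. $\square$

The next lemma is the main step. Its proof uses a decomposition, but its conclusion does not mention one.

**Lemma 3.** *Suppose that $\operatorname{xw}(C)\le t$. Every nonempty set $P$ of arcs contains an arc $e$ such that the arcs of $P$ not locked with $e$ contain no bundle of size $L$.*

**Proof.** Let $\mathcal T$ have width at most $t$. Call an arc $e$ *confined to* $Y$ if there is no bundle of $q$ arcs that lie inside $N\setminus Y$ and are all not locked with $e$. Every arc is confined to $N$. Choose an inclusion-minimal $Y\in\mathcal T$ to which some $e\in P$ is confined. We show that this $e$ has the required property.

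Suppose that $G\subseteq P$ is a bundle of $L$ arcs, none of them locked with $e$. Fewer than $q$ of these arcs lie inside $N\setminus Y$. So more than $L-q=r^3\ge2r+4t$ of them have an end in $Y$. In particular, $Y$ is not a singleton. By (∗), there are $r$ arcs $e_1,\dots,e_r$ of $G$ inside one child $Y'$ of $Y$.

These arcs belong to $P$. By the minimality of $Y$, none is confined to $Y'$. Hence, for each $i$, there is a bundle $G_i$ of $q$ arcs inside $N\setminus Y'$, none of them locked with $e_i$.

Lemma 2 gives pairwise locked arcs $g_i\in G_i$. The bundles $\{e_1,\dots,e_r\}$ and $\{g_1,\dots,g_r\}$ now contradict Lemma 1(i), with $X=Y'$ and $s=t$. $\square$

Given a linear ordering of all arcs, let $D(e)$ consist of $e$ and all later arcs that are not locked with $e$. Call the ordering *good* if no $D(e)$ contains a bundle of size $L$. If $\operatorname{xw}(C)\le t$, a good ordering can be built greedily: apply Lemma 3 to the set of arcs not yet listed, and list the resulting arc next.

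Fix a good ordering. For a set $B$ of at most $t$ arcs, let $H_B$ be the directed graph on $N$ whose arcs are those outside $\bigcup_{e\in B}D(e)$. A node set is *$B$-closed* if no arc of $H_B$ leaves it. There are only $O(n^{2t})$ graphs $H_B$.

**Lemma 4.** *For a good ordering, the following hold.*

(i) *Every $B$-closed set has width at most $h$.*

(ii) *Every set of width at most $t$ is $B$-closed for some set $B$ of at most $t$ arcs.*

**Proof.** A bundle leaving a $B$-closed set is covered by at most $t$ sets $D(e)$. It has fewer than $L$ arcs in each, which proves (i).

For (ii), let $w(A)\le t$. Start with $B=\emptyset$ and scan the arcs leaving $A$ in the given order. Add an arc to $B$ if it is locked with all arcs already in $B$. The final set $B$ is a bundle leaving $A$, so $|B|\le t$. Every arc leaving $A$ either belongs to $B$ or is not locked with some earlier member of $B$. Thus it belongs to $D(e)$ for some $e\in B$. $\square$

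The closed sets allow us to split a set without letting its width grow.

**Lemma 5.** *Fix a good ordering. Let $w(X)=W$, and let $F$ be a bundle of $W$ arcs leaving $X$. Call a set $Z$ balanced if at least $p$ arcs of $F$ lie inside $Z$ and at least $p$ lie inside $N\setminus Z$.*

(i) *If $Z$ is balanced and $w(Z)\le h$, then $X\cap Z$ and $X\setminus Z$ are nonempty and have width at most $W$.*

(ii) *If $\operatorname{xw}(C)\le t$, then there are a set $B$ of at most $t$ arcs and a set $F_0$ of $p$ arcs of $F$ such that the set of nodes reachable in $H_B$ from the ends of $F_0$ is balanced.*

**Proof.** (i) Both sets contain tails of $F$, so both are nonempty. Let $G$ be a bundle leaving $X\cap Z$. At most $h$ of its arcs leave $Z$. The others lie inside $Z$ and leave $X$.

Apply Lemma 1(ii), with $s=h$, to these other arcs and the arcs of $F$ inside $N\setminus Z$. We obtain a bundle leaving $X$ with at least
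$$(|G|-h)+p-2\cdot4^h=|G|$$
arcs. Hence $|G|\le W$. The same argument, with $N\setminus Z$ in place of $Z$, applies to $X\setminus Z$.

(ii) In a decomposition of width at most $t$, take an inclusion-minimal set $A$ containing at least $W/3$ tails of $F$. It has two children, each containing fewer than $W/3$ tails. So $N\setminus A$ also contains at least $W/3$ tails.

At most $t$ arcs of $F$ leave $A$, and at most $t$ enter it. Since $W/3-t=p$, the set $A$ is balanced.

By Lemma 4(ii), $A$ is $B$-closed for some $B$. Let $F_0$ consist of $p$ arcs of $F$ inside $A$. The set reachable from their ends contains these ends and is contained in $A$. It is therefore balanced. $\square$

**Theorem 2.** *For every fixed $t\ge1$, there is a polynomial time algorithm that, given only a symmetric matrix $C$, does one of the following:*

(a) *it returns a decomposition of width at most $W$ and an optimal tour; or*

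(b) *it correctly reports that $\operatorname{xw}(C)>t$.*

*Here $W=2^{2^{O(t)}}$, and the running time is $n^{O(W)}$.*

**Proof.** The algorithm has three steps.

*Step 1.* Build a good ordering greedily, finding each arc by exhaustive search. If at some stage no arc qualifies, report (b). This is correct by Lemma 3.

*Step 2.* Start from $N$, which has width zero. Split each current set $X$ with $|X|\ge2$ as follows, keeping all widths at most $W$.

Search for a bundle $F$ of $W$ arcs leaving $X$. If there is none, split off any one node. Both parts have width at most $W$ by (1).

If $F$ exists, then $w(X)=W$. Try every set $B$ of at most $t$ arcs and every set $F_0$ of $p$ arcs of $F$. For each choice, compute the set $Z$ reachable in $H_B$ from the ends of $F_0$. If no such $Z$ is balanced, report (b), which is correct by Lemma 5(ii). Otherwise take a balanced $Z$ and split $X$ into $X\cap Z$ and $X\setminus Z$. Since $Z$ is $B$-closed, Lemmas 4(i) and 5(i) show that both parts are nonempty and have width at most $W$.

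*Step 3.* Apply Theorem 1 to the resulting decomposition.

Lemmas 4(i) and 5(i) do not assume that $\operatorname{xw}(C)\le t$. So the output in case (a) is correct for every input. Step 1 takes $n^{O(L)}$ time. Step 2 makes at most $n-1$ splits, each in $n^{O(W)}$ time. Step 3 takes $n^{O(W)}$ time. $\square$

The large exponent can be avoided when there are no ties.

**Theorem 3.** *Suppose that, for every four nodes, the three perfect matchings on them have distinct costs. For fixed $t\ge1$, one can decide in $n^{O(t)}$ time whether $\operatorname{xw}(C)\le t$ and, if so, find an optimal tour.*

**Proof.** Let $\mathcal X_m$ be the family of subsets of $\{1,\dots,m\}$ that have width at most $t$ in the submatrix on these nodes.

Take any set $S$ of $2t+2$ of these nodes, and orient a cheapest perfect matching on $S$ arbitrarily. By minimality and the absence of ties, its $t+1$ arcs form a bundle. Hence no member of $\mathcal X_m$ meets $S$ in exactly the set of tails. Sauer's lemma [22] states that a family which misses some trace on every $(2t+2)$-set has at most $\sum_{i\le2t+1}\binom mi$ members.

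Removing node $m$ from a member of $\mathcal X_m$ gives a member of $\mathcal X_{m-1}$. We can therefore compute $\mathcal X_m$ by testing $2|\mathcal X_{m-1}|$ candidates, each in $n^{O(t)}$ time.

Finally, scan $\mathcal X_n$ in order of increasing size. Mark a set if it is a singleton or a disjoint union of two marked sets. Then $N$ is marked if and only if $\operatorname{xw}(C)\le t$. In that case the marks yield a decomposition, and Theorem 1 applies. $\square$

## 4. Examples and relationships with other solvable classes

Exchange width is unchanged by renumbering the nodes. It is hereditary under deletion of any nodes, because the nonempty traces of a decomposition form a decomposition of the remaining nodes.

Adding a node $v$ with arbitrary costs raises the exchange width by at most one. To see this, split off $v$ first, and note that each bundle has at most one arc at $v$.

Width 1 describes exactly when the conclusion of Theorem 1, with one crossing in each direction, survives both operations.

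**Claim 1.** *A decomposition $\mathcal T$ has width 1 if and only if every instance obtained by deleting nodes and adding arbitrary new nodes has an optimal tour with the following property: among its arcs between old nodes, at most one leaves and at most one enters each $X\in\mathcal T$.*

**Proof.** If the width is 1, repeat the exchange argument of Theorem 1, counting only arcs between old nodes. Entering arcs are handled by reversing the tour.

Conversely, let $(a,b)$ and $(a',b')$ be locked arcs leaving $X\in\mathcal T$. Keep only their four ends and add two nodes $u,v$. Give cost zero to the edges $bu$, $ua'$, $b'v$ and $va$, and a very large cost to every other new edge. An optimal tour completes these four edges with either $\{ab,a'b'\}$ or $\{aa',bb'\}$. The first completion is strictly cheaper, and its two arcs cross $X$ in the same direction. $\square$

**Example 1 (networks).** Let $G$ be a connected graph of treewidth at most $k$ with nonnegative edge lengths. Let $N$ be any subset of its vertices, and let $C$ give the shortest path distances. Then $\operatorname{xw}(C)\le k+1$.

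To prove this, take a rooted tree decomposition with bags of size at most $k+1$. For each $v\in N$, attach a new leaf with bag $\{v\}$ to a bag containing $v$. Duplicate bags so that every tree vertex has at most two children. For a tree vertex $x$, let $X_x$ consist of the nodes whose new leaves are in the subtree at $x$. The distinct nonempty sets $X_x$ form a decomposition.

Every path in $G$ from $X_x$ to $N\setminus X_x$ meets the bag of $x$. Among $k+2$ arcs leaving $X_x$, two arcs $(a,b)$ and $(a',b')$ therefore have shortest paths through a common vertex $z$. Writing $d$ for distance in $G$, we have
$$C(a,a')+C(b,b')\le d(a,z)+d(z,a')+d(b,z)+d(z,b')=C(a,b)+C(a',b').$$
So these two arcs are not locked.

**Example 2 (lines and rays).** If the nodes are points of a Euclidean space on $k$ parallel lines, or on $k$ rays from a common origin, then $\operatorname{xw}(C)\le k^2$. With coordinates given, planar cases are solved in [21] for parallel lines and in [5] for the two coordinate axes.

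Let $\varphi$ be the coordinate along the lines, or the distance from the origin. Then $C(u,v)\ge|\varphi(u)-\varphi(v)|$, with equality on each line or ray. Number the nodes by increasing $\varphi$ and use the chain decomposition.

Among $k^2+1$ arcs leaving $\{1,\dots,j\}$, two arcs $(a,b)$ and $(a',b')$ have their tails on a common line or ray, and likewise their heads. With $\theta=\varphi(j)$,
$$
\begin{aligned}
C(a,a')+C(b,b')&\le(\theta-\varphi(a))+(\theta-\varphi(a'))+(\varphi(b)-\theta)+(\varphi(b')-\theta)\\
&\le C(a,b)+C(a',b').
\end{aligned}
$$
So these two arcs are not locked.

**Example 3 (many cheapest edges).** Let $\mu$ be the least off-diagonal entry of $C$. Suppose that every $k+1$ nodes include two at cost $\mu$. Then every decomposition has width less than $4^k$.

Indeed, given $4^k$ disjoint arcs, color each pair according to whether its tails are at cost $\mu$. By Ramsey's theorem and the hypothesis, some $k+1$ arcs have tails pairwise at cost $\mu$. Two of their heads are also at cost $\mu$, and the corresponding arcs are not locked. This recovers the known polynomial solvability of the Hamiltonian cycle problem in graphs of bounded independence number [15,16].

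**Example 4 (pyramidal conditions).** Consider the condition
$$C(a,b)+C(u,v)\le C(a,v)+C(b,u)\qquad\text{for all }a<b<u<v. \tag{2}$$
It holds for Supnick matrices. It also holds, possibly after reversing the numbering, for symmetric matrices that satisfy Baki–Kabadi condition I [2], the Enomoto–Oda–Ota condition [13], or either Oda condition [18,19].

Condition (2) implies $\operatorname{xw}(C)\le2$. If the entries with $|i-j|\le k$ are then changed arbitrarily, preserving symmetry, the exchange width is at most $k+2(k+1)^2$. Appendix A proves these statements.

**Corollary 1.** *For every fixed $k\ge1$, one polynomial time algorithm, given only the matrix, solves the TSP for every symmetric matrix that becomes a matrix of one of Examples 1–4, with parameter $k$, after deleting at most $k$ nodes and renumbering the rest. The same holds for a cheapest Hamiltonian path between two prescribed nodes.*

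**Proof.** The exchange width is bounded in terms of $k$, so Theorem 2 applies. For the path problem, add one node at cost zero from the two prescribed ends and at a very large cost from all other nodes. $\square$

A numbering that gives a pyramidal optimum need not give a decomposition of small width. Take the points $(i,0)$ and $(i,\tfrac12)$, $1\le i\le m$, and number them around their convex hull, lower row first. Their distances form a Demidenko matrix. The $m$ upward vertical arcs form a bundle, so the chain decomposition has width at least $m$. By Example 2, however, the exchange width is at most 4. For this reason the Demidenko condition does not directly bound the exchange width. We claim no bound for that condition alone, for the van der Veen condition (V) below alone, or for the condition of [1].

## Appendix A

We use the conditions as listed in [1, Appendix A], specialized to symmetric matrices. For $a<b<b+1<x$, write
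$$C(a,b)+C(b+1,x)\le C(a,b+1)+C(b,x), \tag{I}$$
$$C(a,b)+C(b+1,x)\le C(a,x)+C(b,b+1). \tag{V}$$

*Supnick condition.* For all $a<b<u<v$,
$$C(a,b)+C(u,v)\le C(a,u)+C(b,v)\le C(a,v)+C(b,u).$$

*Oda conditions I and II.* Each includes (2) among its inequalities.

*Enomoto–Oda–Ota condition.* Both (I) and (V) hold.

*Baki–Kabadi condition I.* Possibly after reversing the numbering, (I) holds and, for all $a<b$ and $u,v>b+1$,
$$C(a,b)+C(b,u)+C(b+1,v)\le C(a,u)+C(b,b+1)+C(b,v).$$

**Claim 2.** *Each of these conditions implies (2), in the given numbering or its reverse.*

**Proof.** This is immediate for the Supnick and Oda conditions. Setting $u=v$ in Baki–Kabadi condition I gives (V). It remains to derive (2) from (I) and (V).

If $u=b+1$, then (2) is (V). Otherwise, sum (I) with $x=u$ over the middle indices $b,\dots,u-2$. This gives
$$C(a,b)+C(u-1,u)\le C(a,u-1)+C(b,u).$$
By (V),
$$C(a,u-1)+C(u,v)\le C(a,v)+C(u-1,u).$$
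The sum of these two inequalities is (2). $\square$

**Claim 3.** *If $C$ satisfies (2), its chain decomposition has width at most 2. If a symmetric matrix $C'$ agrees with $C$ whenever $|i-j|>k$, the chain decomposition has width at most $k+2(k+1)^2$ for $C'$.*

**Proof.** Suppose that arcs $(a_i,b_i)$, $i=1,2,3$, form a bundle for $C$ leaving $\{1,\dots,j\}$, with $a_1<a_2<a_3$. By (2), nested arcs are not locked. Hence $a_3<b_1<b_2<b_3$. Two more applications of (2) give
$$C(a_1,a_2)+C(a_3,b_1)\le C(a_1,b_1)+C(a_2,a_3),$$
$$C(a_2,a_3)+C(b_1,b_2)\le C(a_2,b_2)+C(a_3,b_1).$$
Their sum shows that the first two arcs are not locked, a contradiction.

Now take a bundle for $C'$ leaving $\{1,\dots,j\}$. At most $k$ of its arcs $(a,b)$ have $b-a\le k$, since their tails are distinct and exceed $j-k$. Group the other arcs by the residues of tail and head modulo $k+1$. For two arcs in one group, all four entries in Definition 1 are the same in $C$ and $C'$. Each of the $(k+1)^2$ groups is therefore a bundle for $C$, and has at most two arcs. $\square$
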